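# The Price of Mahalanobis Metrics in Individual Fairness: A Sharp Refinement of Bourgain's Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for learning individual fairness metrics usually assume that the fair metric is a Mahalanobis distance in some embedding. We determine what this assumption costs when the fair metric is arbitrary. Given the fair distances on a population of $N$ individuals, we construct one Mahalanobis metric with two properties. It never exceeds the true metric, so enforcing it protects every pair of individuals. And every truly fair model with Euclidean outputs becomes fair for it after a change on an $\varepsilon$ fraction of the population, with the Lipschitz constant multiplied by $O(\sqrt{\log N\,\log(2/\varepsilon)})$. This factor is optimal in the worst case for $1/N\le\varepsilon\le10^{-6}$. For fixed $\varepsilon$ it improves quadratically on the factor $\log N$ from Bourgain's embedding theorem, which we recover as an endpoint.

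## 1. Introduction

Individual fairness requires a model to be Lipschitz with respect to a *fair metric*, which records who should be treated alike (Dwork et al., 2012). Mukherjee, Yurochkin, Banerjee and Sun (2020) proposed two methods, FACE and EXPLORE, for learning this metric. Both fit a Mahalanobis distance on top of an embedding that is assumed to be known. The justification is empirical: good embeddings tend to make the relevant structure linear. The guarantees of Gillen et al. (2018) and Olson et al. (2026) also assume that the true metric has Mahalanobis form.

Human judgments need not have this form in *any* embedding. This leaves a question that more data cannot settle. Is there always an embedding in which a Mahalanobis metric excludes the unfair models and retains the fair ones?

Classical embedding theory gives a first answer. On $N$ individuals, every metric is within a factor $O(\log N)$ of a Euclidean one (Bourgain, 1985), and this is tight (Linial et al., 1995). However, that theorem treats two kinds of error alike. Overestimating a distance permits unfair treatment, and should never happen. Underestimating a distance only costs accuracy, and accuracy is an average over the population.

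We show that this asymmetry changes the answer. Suppose no distance may be overestimated, and each fair model with Euclidean outputs must be retained on a $1-\varepsilon$ fraction of the population. For $1/N\le\varepsilon\le10^{-6}$, the optimal worst-case loss in the Lipschitz constant is

$$\Theta\Big(\sqrt{\log N\,\log(1/\varepsilon)}\Big).$$

A single embedding attains the upper bound for all models and all $\varepsilon$. It is computed from numerical distance judgments and uses no outcome labels.

Section 2 formulates the problem and describes the construction. Section 3 states the guarantees, the lower bound, and the consequences for fair training. The proofs are in the Appendix.

## 2. Fitting a Mahalanobis metric to arbitrary judgments

Let $\mathcal X$ be a set of $N\ge2$ individuals with a population distribution $\mu$. The data are a set $E$ of $m$ judged pairs, forming a connected graph on $\mathcal X$, and a length $\ell_e>0$ for each $e\in E$. Individuals at distance zero are merged beforehand.

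The fair metric $d$ is the shortest-path metric of this graph. A map is 1-Lipschitz for $d$ exactly when it respects every judgment. Every finite metric arises in this way, by judging all pairs.

A *model* is a map from $\mathcal X$ to a Euclidean space of any finite dimension, such as a score or a vector of logits. A *Mahalanobis metric* is a pseudometric of the form

$$\rho(x,y)=\langle\varphi(x)-\varphi(y),\Sigma(\varphi(x)-\varphi(y))\rangle^{1/2},\qquad \Sigma\succeq0 .$$

Since we choose the embedding $\varphi$, we may take $\Sigma=I$. Logarithms are natural unless a base is shown.

**Definition.** A pseudometric $\rho$ is *safe* if $\rho\le d$ on all pairs. It is *$(D,\varepsilon)$-complete* if, for every model $f$ that is 1-Lipschitz for $d$, there is a model $g$ that is $D$-Lipschitz for $\rho$ and satisfies $\mu(f\ne g)\le\varepsilon$.

If $\mu$ has full support, a safe $\rho$ is $(D,0)$-complete exactly when $d/D\le\rho\le d$, as one sees by taking $f=d(x,\cdot)$. So $\varepsilon=0$ corresponds to ordinary distortion.

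### 2.1 HEAT: Hellinger Embedding of Averaged Transitions

The idea is to represent each individual by the distribution of a diffusion started at that individual. In time $t$, a fair model typically changes by about $\sqrt t$ along the diffusion. Hence two individuals whose time-$t$ distributions overlap typically have outputs within about $\sqrt t$ of each other.

Meanwhile, the Hellinger distance between the distributions of judged pairs is controlled on average by the rate at which entropy grows. The total growth over all times is $O(\log N)$. Reweighting the judged pairs turns this average bound into a bound for every pair.

To allow a finite resolution, fix a partition of $\mathcal X$ into $q\ge2$ cells $C_1,\dots,C_q$, possibly empty, each of diameter at most $r$. The main case is that of *singleton cells*, where $q=N$ and $r=0$. For a stochastic matrix $K$ on $\mathcal X$, put

$$H_K(x,y)^2=\sum_{a=1}^q\Big(\sqrt{K(x,C_a)}-\sqrt{K(y,C_a)}\Big)^2 .$$

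This is a convex function of $K$. The time scales are

$$t_0=\min_e\ell_e^2,\qquad t_j=2^jt_0\quad(0\le j\le J),\qquad J=\big\lceil\log_2(\operatorname{diam}(\mathcal X)^2/t_0)\big\rceil .$$

Let $\nu$ be a strictly positive probability vector on $E$, and let $t>0$. Put $\theta_e=\ell_e/\sqrt t$ and $c_e=\nu_e/(\theta_e\sinh\theta_e)$. Define $N\times N$ matrices by

$$\begin{aligned}
A_t(x,x)&=\mu(x)+\sum_{e\ni x}c_e\cosh\theta_e,& A_t(x,y)&=-c_{xy},\\
B_t(x,x)&=\mu(x)+\sum_{e\ni x}c_e\big(\cosh\theta_e-\cosh\tfrac{\theta_e}2\big),& B_t(x,y)&=c_{xy}\big(\cosh\tfrac{\theta_{xy}}2-1\big),
\end{aligned}$$

with off-diagonal entries zero for unjudged pairs. Set

$$K^\nu_t=2A_t^{-1}B_t-A_{t/2}^{-1}B_{t/2}. \tag{1}$$

Appendix A.1 shows that $K_t^\nu$ is stochastic. It describes a diffusion along the edges, stopped at a random time of order $t$ and rounded to the nearest individual.

**Algorithm 1 (HEAT).**

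1. Set $\omega_e=1$ for all $e\in E$, and $T=\lceil m\log(2m)\rceil$.
2. Repeat $T$ times:
   - Set $\nu_e=\dfrac{\omega_e}{2\sum_{e'}\omega_{e'}}+\dfrac1{2m}$, and compute $K_j=K^\nu_{t_j}$ for $0\le j\le J$.
   - For each $e=\{x,y\}$, compute $\gamma_e=\dfrac{\sum_jt_jH_{K_j}(x,y)^2}{\ell_e^2\log q}$ and multiply $\omega_e$ by $1+\dfrac{\gamma_e}{2m}$.
3. Let $\bar K_j$ be the average of $K_j$ over the $T$ rounds. With $\mathbf 1_x\in\mathbb R^N$ the indicator of $x$, output
$$\varphi(x)=\frac1{\sqrt{8\log q}}\Big(\sqrt{t_0/2}\;\mathbf 1_x,\ \Big(\sqrt{t_j\bar K_j(x,C_a)}\Big)_{j,a}\Big),\qquad \rho(x,y)=\|\varphi(x)-\varphi(y)\| .$$

The algorithm is deterministic. It takes $O(TN^3(J+1))$ operations on real numbers, counting an elementary function as one operation. A Johnson–Lindenstrauss projection then reduces the dimension to $O(\log N)$. After rescaling, this preserves safety and changes the bounds below by a constant factor.

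### 2.2 Related work

**Learning fair metrics and representations.** Mukherjee et al. (2020), Gillen et al. (2018) and Olson et al. (2026) study learning within the Mahalanobis class. We study the approximation error of that class. Ilvento (2019) learns general underestimates of a fair metric from queries, and our safety condition is her notion of a submetric. Zemel et al. (2013), Lahoti et al. (2019) and Ruoss et al. (2020) learn fair representations, without a guarantee of retaining every fair model of an arbitrary metric.

**Metric embeddings.** The known improvements on Bourgain's bound take three main forms.

- Some require structure, such as small doubling dimension, containment in $L_p$, or a cover by few Euclidean pieces (Krauthgamer et al., 2005; Chang et al., 2024; Naor and Ren, 2025; Chakarov et al., 2026).
- Partial embeddings have distortion $O(\log(1/\varepsilon))$ outside an $\varepsilon$ fraction of the *pairs* (Abraham et al., 2011). The omitted pairs can include all near neighbours of every individual, so this does not give completeness.
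- Ramsey theorems discard a fixed set of points. For expanders, keeping half the points still costs $\Omega(\log N)$ (Bartal et al., 2005). It is therefore essential that our exceptional set may depend on the model.

To our knowledge, no bound of order $o(\log N)$ was known for safe and complete embeddings of general metrics, even for small fixed $\varepsilon$.

**Techniques.** Embedding by random-walk distributions is an established idea (Coifman and Lafon, 2006; Gournay, 2016). So is bounding their differences by entropy increments (Erschler and Karlsson, 2010; Benjamini et al., 2015). Replacing edges by intervals goes back to Varopoulos (1985). Diffusive bounds for Hilbert-valued maps of stationary reversible chains are due to Ball (1992); see also Naor et al. (2006). Our main technical step, Lemma 8, gives such a bound conditionally on the starting point and at all scales at once.

The form of inequality (2) below comes from Hajłasz (1996), and the reweighting is standard (Arora et al., 2012). The lower bound adapts the recursive graphs of Newman and Rabinovich (2003) and the recursive composition of expanders of Jaffe et al. (2011). The additional task is to find one scalar model for which the obstruction survives the removal of any set of mass $\varepsilon$.

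## 3. Theoretical properties of HEAT

### 3.1 One embedding for all fair models

**Theorem 1.** *For any finite population and any partition as in Section 2, the metric $\rho$ produced by HEAT is safe. Moreover, for every model $f$ that is 1-Lipschitz for $d$, there is $G:\mathcal X\to[0,\infty)$ with $\mathbb E_\mu e^{G^2}\le2$ such that*

$$\|f(x)-f(y)\|\le r+300\sqrt{\log q}\,\big(G(x)+G(y)\big)\,\rho(x,y)\qquad\text{for all }x,y\in\mathcal X. \tag{2}$$

The factor $\sqrt{\log q}$ comes from the entropy of the cells. The function $G$ measures how fast $f$ changes along the diffusion started at an individual. Its sub-Gaussian bound does not depend on $N$, the number of scales, or the output dimension.

**Corollary 2.** *With singleton cells, HEAT is safe and, simultaneously for all $\varepsilon\in(0,1)$, it is $(D_\varepsilon,\varepsilon)$-complete with*

$$D_\varepsilon=600\sqrt{\log N\,\log(2/\varepsilon)} .$$

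Taking $\mu$ uniform and $\varepsilon=1/(2N)$ gives Bourgain's theorem. One may also take $f$ to be the embedding of any other safe Mahalanobis metric $\rho'$. Then $\rho'\le D_\varepsilon\rho$ on a set of mass at least $1-\varepsilon$. In this sense HEAT approximately dominates every safe Mahalanobis metric, however it was obtained.

### 3.2 A matching lower bound

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Whenever $1/N\le\varepsilon\le10^{-6}$, there is a population $(\mathcal X,d,\mu)$ with at most $N$ individuals on which every safe, $(D,\varepsilon)$-complete Mahalanobis metric has*

$$D\ge c\sqrt{\log N\,\log(1/\varepsilon)} .$$

*This holds in every embedding dimension, and even if completeness is required only for real-valued models.*

Both factors in Corollary 2 are therefore necessary, even for a method that knows $\varepsilon$ and has unlimited computation. For $N\ge10^6$ and $\varepsilon<1/N$, the optimal factor is $\Theta(\log N)$, by monotonicity and Bourgain's theorem.

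### 3.3 Infinite populations

If outputs need only be preserved up to a tolerance, a covering number replaces the population size.

**Theorem 4.** *Let $(\mathcal X,d)$ be a compact metric space covered by $q\ge2$ sets of diameter at most $r$, where $r>0$. Let $\mu$ be a Borel probability measure. There is a map $\varphi$ into Hilbert space whose pseudometric $\rho$ is safe and has the following property. For every 1-Lipschitz model $f$ and every $\varepsilon\in(0,1)$, some model $g$ is $1200\sqrt{\log q\,\log(2/\varepsilon)}$-Lipschitz for $\rho$ and satisfies $\mu(\|f-g\|>4r)\le\varepsilon$.*

### 3.4 Training individually fair models with HEAT

We return to finite populations and singleton cells. Consider a prediction task whose inputs have law $\mu$ and whose loss takes values in $[0,1]$. Let $\mathrm{OPT}_d(L)$ and $\mathrm{OPT}_\rho(L)$ be the infimal risks over all models that are $L$-Lipschitz for $d$ and for $\rho$, respectively.

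**Corollary 5.** *For every such task, every $L>0$ and every $\varepsilon\in(0,1)$,*

$$\mathrm{OPT}_\rho(D_\varepsilon L)\le \mathrm{OPT}_d(L)+\varepsilon .$$

*Every model that is feasible on the left is $D_\varepsilon L$-Lipschitz for $d$ on all pairs.*

Transport distances under the fair metric govern disparities between groups (Dwork et al., 2012) and underlie robust fair training (Yurochkin et al., 2020). For these distances no exceptional set is needed. Write $W_p^d$ and $W_p^\rho$ for the Wasserstein distances, and put $\kappa(P)=\sqrt{\log2+\mathrm{KL}(P\|\mu)}$.

**Corollary 6.** *For all distributions $P,P'\ll\mu$, we have $W_2^\rho(P,P')\le W_2^d(P,P')$ and*

$$W_1^d(P,P')\le300\sqrt{\log N}\,\big(\kappa(P)+\kappa(P')\big)\,W_2^\rho(P,P') .$$

If $P$ and $P'$ are obtained by conditioning $\mu$ on groups of mass at least $\alpha$, the factor is at most $600\sqrt{\log N\log(2/\alpha)}$.

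## 4. Summary and discussion

On $N$ individuals, restricting to safe Mahalanobis metrics costs a worst-case factor of order $\sqrt{\log N}$ in the Lipschitz constant, for models with Euclidean outputs and any small fixed loss of accuracy. The larger factor $\log N$ arises only when the permitted loss is polynomially small in $N$.

The result has limits. It concerns an embedding built from the judgments, and does not certify a given pretrained embedding. HEAT needs numerical judgments on the population to which it is applied, and Theorem 4 is only an existence statement. We have not optimized the constants or run experiments. Learning an embedding with the same guarantee from noisy binary feedback, with an efficient extension to new individuals, remains open.

## Appendix A. Properties of the diffusion

Throughout this appendix, $\nu$ is a fixed strictly positive probability vector on $E$.

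### A.1 Construction

Replace each edge $e$ by an interval of length $\ell_e$, and call the resulting space $\Gamma$. Let $\lambda$ be the probability measure that spreads mass $\nu_e$ uniformly over edge $e$. Put $\pi=\lambda+\mu$, which has total mass 2.

Let $\mathcal H$ be the space of continuous functions on $\Gamma$ that lie in the Sobolev space $H^1$ on each edge. It is closed under products and under composition with locally Lipschitz functions.

The form $\mathcal E(u,w)=\int u'w'\,d\lambda$ on $\mathcal H$ is densely defined and closed in $L^2(\pi)$, because the $H^1$ norm on an interval controls the supremum norm. Truncation does not increase it, so it is a Dirichlet form.

Let $\Lambda\succeq0$ be the associated self-adjoint operator. It has discrete spectrum, since $\mathcal H$ embeds compactly in $L^2(\pi)$. Put

$$P_s=e^{-s\Lambda},\qquad R_t=(I+t\Lambda)^{-1}=\int_0^\infty t^{-1}e^{-s/t}P_s\,ds .$$

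These operators preserve positivity, fix constants, and map $L^2(\pi)$ into $\mathcal H$. Pointwise values always refer to continuous representatives. The integral formula holds pointwise, because $P_s:L^2(\pi)\to\mathcal H$ has norm $O(1+s^{-1/2})$. The function $u=R_tv$ is characterized by

$$\int uw\,d\pi+t\int u'w'\,d\lambda=\int vw\,d\pi\qquad(w\in\mathcal H). \tag{3}$$

For $z\in\mathcal X$, let $\psi_z$ be the indicator of $z$ together with the half-edges at $z$. Then $\sum_z\psi_z=1$ almost everywhere. We claim that

$$(A_t^{-1}B_t)(x,z)=R_t\psi_z(x).$$

In (3), take $w(s)=\sinh((\ell_e-s)/\sqrt t)/\sinh\theta_e$ on each edge $e=\{x,y\}$ at $x$, where $s$ is the distance along the edge from $x$. Take $w=0$ elsewhere. Since $tw''=w$, integration by parts shows that $e$ contributes $c_e(u(x)\cosh\theta_e-u(y))$ to the left side.

The $\lambda$-integrals of $w$ over the near and far halves of $e$ are $c_e(\cosh\theta_e-\cosh\frac{\theta_e}2)$ and $c_e(\cosh\frac{\theta_e}2-1)$. Including the atom at $x$, equation (3) with $v=\psi_z$ becomes row $x$ of $A_tu=B_t\mathbf 1_z$. The matrix $A_t$ is strictly diagonally dominant, hence invertible, and the claim follows.

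Consequently, with $p_s(x,z)=P_s\psi_z(x)$,

$$K_t^\nu=\int_0^\infty\frac2t\big(e^{-s/t}-e^{-2s/t}\big)\,p_s\,ds,\qquad K_t^\nu(x,z)\le2R_t\psi_z(x). \tag{4}$$

The weight in this integral is a probability density, so $K_t^\nu$ is stochastic.

### A.2 The entropy bound

**Lemma 7.** *With $K_j=K^\nu_{t_j}$,*

$$\sum_{e=\{x,y\}}\frac{\nu_e}{\ell_e^2}\sum_{j=0}^Jt_jH_{K_j}(x,y)^2\le\log q .$$

*Proof.* Fix $\eta\in(0,1)$ and put

$$u_a(s)=(1-\eta)P_s\sum_{z\in C_a}\psi_z+\frac\eta q .$$

At each point of $\Gamma$, $(u_a)_a$ is a probability vector with entries at least $\eta/q$. Thus $S(s)=-\sum_a\int u_a\log u_a\,d\pi$ lies in $[0,2\log q]$. For $s>0$,

$$S'(s)=\sum_a\mathcal E(u_a,\log u_a)=4\sum_a\int\big((\sqrt{u_a})'\big)^2d\lambda\ \ge\ 4\sum_{e=\{x,y\}}\frac{\nu_e}{\ell_e^2}\sum_a\Big(\sqrt{u_a(x)}-\sqrt{u_a(y)}\Big)^2,$$

by Cauchy–Schwarz on each edge. Integrate in $s$ and let $\eta\to0$. Fatou's lemma gives

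$$\sum_{e=\{x,y\}}\frac{\nu_e}{\ell_e^2}\int_0^\infty H_{p_s}(x,y)^2\,ds\le\tfrac12\log q .$$

By (4) and convexity,

$$\sum_jt_jH_{K_j}(x,y)^2\le2\int_0^\infty\sum_j\big(e^{-s/t_j}-e^{-2s/t_j}\big)H_{p_s}(x,y)^2\,ds .$$

The inner sum telescopes and is at most 1. ∎

### A.3 A maximal inequality over all scales

**Lemma 8.** *Let $F$ be a Euclidean-valued function on $\Gamma$ with coordinates in $\mathcal H$ and $\|F'\|\le1$ almost everywhere. Put*

$$V_t(\xi)=t^{-1}\big(R_t\|F-F(\xi)\|^2\big)(\xi).$$

*Then $\|\max_jV_{t_j}\|_{L^p(\mu)}\le3p$ for every even integer $p\ge2$.*

A union bound would introduce the number of scales. Instead, we bound the excess of $V_t$ over 2 by a quantity that is summable over scales.

*Proof.* Fix $t$. Write $\partial u=\sqrt t\,u'$, and put

$$\tilde F=F/\sqrt t,\qquad g=R_t\tilde F,\qquad h=\tilde F-g .$$

Then $\|\partial\tilde F\|\le1$. By (3), every vector-valued test function $\zeta$ with coordinates in $\mathcal H$ satisfies

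$$\int\langle\partial g,\partial\zeta\rangle\,d\lambda=\int\langle h,\zeta\rangle\,d\pi . \tag{5}$$

*Step 1: moments of $h$.* For even $p\ge4$, take $\zeta=\|h\|^{p-2}h$. Then $\partial\zeta=M\partial h$, where

$$M=\|h\|^{p-2}I+(p-2)\|h\|^{p-4}hh^\top,\qquad 0\preceq M\preceq(p-1)\|h\|^{p-2}I .$$

Completing the square gives

$$\langle\partial g,\partial\zeta\rangle=\langle\partial\tilde F-\partial h,M\partial h\rangle\le\tfrac14\langle\partial\tilde F,M\partial\tilde F\rangle\le\tfrac p4\|h\|^{p-2}.$$

Since $\lambda\le\pi$, (5) yields $\int\|h\|^pd\pi\le\frac p4\int\|h\|^{p-2}d\pi$. Iterating, for all even $p\ge2$,

$$\int\|h\|^p\,d\pi\le(p/4)^{p/2-1}\int\|h\|^2\,d\pi . \tag{6}$$

*Step 2: an inequality for the variance.* Put $v=R_t\|\tilde F\|^2-\|g\|^2$. Expanding the square shows that $V_t=v+\|h\|^2$.

Let $w\in\mathcal H$ be nonnegative. Apply (3), and then (5) with $\zeta=wg$:

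$$\begin{aligned}
\int vw\,d\pi+\int\partial v\,\partial w\,d\lambda
&=\int(\|\tilde F\|^2-\|g\|^2)w\,d\pi-2\int\langle g,\partial g\rangle\partial w\,d\lambda\\
&=\int\|h\|^2w\,d\pi+2\int\|\partial g\|^2w\,d\lambda .
\end{aligned} \tag{7}$$

Since $\|\partial g+\partial h\|\le1$, we have $\|\partial g\|^2\le1-2\langle\partial g,\partial h\rangle$. Using (5) with $\zeta=wh$, we obtain

$$\int\|\partial g\|^2w\,d\lambda\le\int w\,d\pi-2\int\|h\|^2w\,d\pi+2\int\langle\partial g,h\rangle\partial w\,d\lambda .$$

Also $\langle\partial g,h\rangle=\langle\partial\tilde F,h\rangle-\frac12\partial\|h\|^2$. Substitute these two facts into (7), and put $U=v+2\|h\|^2\ge V_t$. This gives

$$\int(U+\|h\|^2-2)\,w\,d\pi+\int\partial U\,\partial w\,d\lambda\le4\int\|h\|\,|\partial w|\,d\lambda . \tag{8}$$

*Step 3: moments of the excess.* Put $W=(U-2)_+$ and take $w=W^{p-1}$ in (8). Dropping the nonnegative term containing $\|h\|^2$ on the left,

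$$\int W^pd\pi\le(p-1)\int W^{p-2}\big(4\|h\||\partial W|-|\partial W|^2\big)d\lambda\le4p\int W^{p-2}\|h\|^2d\pi .$$

Hölder's inequality gives $\int W^pd\pi\le(4p)^{p/2}\int\|h\|^pd\pi$. Combining this with (6),

$$\int(V_t-2)_+^p\,d\pi\le4p^{p-1}\,t^{-1}\|F-R_tF\|_{L^2(\pi)}^2 . \tag{9}$$

*Step 4: summing over scales.* Let $F_i$ be the coefficients of $F$ in an orthonormal eigenbasis of $\Lambda$, with eigenvalues $\alpha_i$. Then $\sum_i\alpha_i\|F_i\|^2=\int\|F'\|^2d\lambda\le1$. Hence

$$\sum_jt_j^{-1}\|F-R_{t_j}F\|_{L^2(\pi)}^2=\sum_i\alpha_i\|F_i\|^2\sum_j\frac{t_j\alpha_i}{(1+t_j\alpha_i)^2}\le2 .$$

The last step telescopes, using $\frac{y}{(1+y)^2}\le2\big(\frac1{1+y/2}-\frac1{1+y}\big)$ for $y\ge0$.

By (9), $\sum_j\int(V_{t_j}-2)_+^pd\pi\le8p^{p-1}\le(2p)^p$. Since $\mu\le\pi$, we conclude that $\|\max_jV_{t_j}\|_{L^p(\mu)}\le2+2p\le3p$. ∎

## Appendix B. Proofs of the results of Section 3

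### B.1 Proof of Theorem 1

*Safety.* In each round, Lemma 7 gives $\sum_e\nu_e\gamma_e\le1$. By the definition of $\nu$,

$$\gamma_e\le2m,\qquad \sum_e\omega_e\gamma_e\le2\sum_e\omega_e .$$

So the total weight grows by a factor of at most $1+1/m$ per round.

Let $\bar\gamma_e$ be the average of $\gamma_e$ over the rounds. Since $1+y\ge2^y$ on $[0,1]$, the final weight of $e$ is at least $2^{T\bar\gamma_e/(2m)}$. It is also at most $me^{T/m}$. The choice of $T$ now gives $\bar\gamma_e\le4/\log2<6$.

Put

$$\sigma(x,y)^2=8(\log q)\,\rho(x,y)^2=t_0\mathbf 1\{x\ne y\}+\sum_jt_jH_{\bar K_j}(x,y)^2 .$$

By convexity, every judged pair $e=\{x,y\}$ satisfies

$$\sigma(x,y)^2\le(1+6\log q)\,\ell_e^2\le8(\log q)\,\ell_e^2 .$$

Thus $\rho(x,y)\le\ell_e$, and the triangle inequality gives $\rho\le d$.

*The function $G$.* Let $f$ be 1-Lipschitz for $d$, and let $\bar f$ be its linear interpolation along the edges. Let $\delta(\xi)$ be the distance from $\xi$ to the nearer endpoint of its edge. The function $F=(\bar f,\delta)/\sqrt2$ satisfies the hypothesis of Lemma 8. If $\psi_z(\xi)=1$ and $x\in\mathcal X$, then

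$$\|f(z)-f(x)\|^2\le\big(\|\bar f(\xi)-f(x)\|+\delta(\xi)\big)^2\le4\|F(\xi)-F(x)\|^2 .$$

By (4), the kernels in each round therefore satisfy

$$t_j^{-1}\sum_zK_j(x,z)\|f(z)-f(x)\|^2\le8V_{t_j}(x),$$

where $V$ refers to that round's diffusion. Define

$$Q(x)=\max\Big\{1,\ \max_jt_j^{-1}\sum_z\bar K_j(x,z)\|f(z)-f(x)\|^2\Big\}.$$

A maximum of averages is at most the average of the maxima. So Lemma 8 and Minkowski's inequality give $\|Q\|_{L^p(\mu)}\le1+24p\le25p$ for even $p$. Hence $\|Q\|_{L^p(\mu)}\le50p$ for all integers $p\ge1$.

Set $G=\sqrt Q/17$. Since $p!\ge(p/e)^p$,

$$\mathbb E_\mu e^{G^2}\le\sum_{p\ge0}(50e/289)^p\le2 .$$

*Inequality (2).* Fix $x\ne y$ and write $\sigma=\sigma(x,y)$, so that $\sigma^2\ge t_0$. We claim that

$$\|f(x)-f(y)\|\le r+2\sqrt8\,\sigma\big(\sqrt{Q(x)}+\sqrt{Q(y)}\big). \tag{10}$$

If $4\sigma^2>t_J$, this follows from $\|f(x)-f(y)\|\le\operatorname{diam}(\mathcal X)<2\sigma$ and $Q\ge1$.

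Otherwise choose $j$ with $4\sigma^2\le t_j<8\sigma^2$. Then $H_{\bar K_j}(x,y)\le1/2$. By Cauchy–Schwarz, the two induced distributions on cells have total variation distance at most $1/2$.

We can therefore couple $Z\sim\bar K_j(x,\cdot)$ and $Z'\sim\bar K_j(y,\cdot)$ so that they share a cell with probability at least $1/2$. On that event $\|f(Z)-f(Z')\|\le r$. Thus

$$\tfrac12\big(\|f(x)-f(y)\|-r\big)\le\mathbb E\|f(Z)-f(x)\|+\mathbb E\|f(Z')-f(y)\|\le\sqrt{t_j}\big(\sqrt{Q(x)}+\sqrt{Q(y)}\big).$$

This proves (10). Substituting $\sigma=\sqrt{8\log q}\,\rho$ and $\sqrt Q=17G$ gives (2), with constant $272\le300$. ∎

### B.2 Proofs of Corollaries 2, 5 and 6

We use Kirszbraun's theorem: a Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same Lipschitz constant.

*Corollary 2.* By Markov's inequality, the set $S=\{G^2\le\log(2/\varepsilon)\}$ has mass at least $1-\varepsilon$. By (2), $f|_S$ is a $D_\varepsilon$-Lipschitz function of $\varphi$. Extend that function by Kirszbraun's theorem and compose with $\varphi$ to obtain $g$.

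*Corollary 5.* Apply Corollary 2 to $f/L$, for any $f$ that is $L$-Lipschitz for $d$. Changing a model on a set of mass at most $\varepsilon$ changes its risk by at most $\varepsilon$. The second assertion follows from safety.

*Corollary 6.* The first inequality follows from safety. For the second, let $f$ be real-valued and 1-Lipschitz for $d$. The variational inequality for relative entropy gives

$$\mathbb E_PG^2\le\mathrm{KL}(P\|\mu)+\log\mathbb E_\mu e^{G^2}\le\kappa(P)^2,$$

and likewise for $P'$. Integrate (2) against an optimal coupling for $W_2^\rho(P,P')$ and apply Cauchy–Schwarz. This bounds $\mathbb E_Pf-\mathbb E_{P'}f$ by the claimed quantity. The supremum over $f$ is $W_1^d(P,P')$, by Kantorovich–Rubinstein duality. ∎

### B.3 Proof of Theorem 3

*The gadget.* Fix an integer $R\ge3$, and put $n=9^R$ and $b=4R$. Since $n$ is a square, there is an 8-regular undirected multigraph on $n$ vertices whose second adjacency eigenvalue is at most $5\sqrt2$. This is the Margulis–Gabber–Galil graph (Hoory et al., 2006, Section 8).

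Add a designated loop at each vertex, contributing 1 to the diagonal of the adjacency matrix. Regard the result as a symmetric multiset of $9n$ arcs. Its normalized spectral gap is at least $(8-5\sqrt2)/9>1/10$. So every Hilbert-valued function $u$ satisfies

$$\mathbb E_{v,v'}\|u(v)-u(v')\|^2\le10\,\mathbb E_{(v,w)}\|u(v)-u(w)\|^2, \tag{11}$$

where $v,v'$ are independent uniform vertices and $(v,w)$ is a uniform arc.

The gadget has vertices $(i,v)$ for $0\le i\le b$. Layer $0$ is identified to a single source, and layer $b$ to a single sink. For each $1\le i\le b$ and each arc $a=(v,w)$, there is an edge labelled $(i,a)$ with tail $(i-1,v)$ and head $(i,w)$. The gadget has $M_R=9nb=36R\,9^R$ edges.

*The population.* Start with one edge of length 1. At each level $j=1,\dots,k$, replace every edge by a copy of the gadget with edge lengths $b^{-j}$, identifying the source with the old tail and the sink with the old head. Let $(\mathcal X,d)$ be the final vertex set with its undirected path metric. Then $|\mathcal X|\le2M_R^k$.

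A uniformly random final edge is described by independent uniform labels $(i_1,a_1),\dots,(i_k,a_k)$. Let $e_j$ be its ancestor at level $j$, and let $x_j$ be the tail of $e_j$. Let $\mu$ be the law of $x_k$. Note that

$$d(x_j,x_k)\le\sum_{l>j}(b-1)b^{-l}\le b^{-j}.$$

*Step 1: the slopes form a martingale.* Let $\varphi$ be any 1-Lipschitz map from $\mathcal X$ to a Hilbert space. The slope of a level-$j$ edge is $b^j(\varphi(\text{head})-\varphi(\text{tail}))$, and it has norm at most 1. Let $s_j$ be the slope of $e_j$.

Both endpoints of a uniform arc are uniform. Telescoping over the layers therefore gives $\mathbb E[s_j\mid e_{j-1}]=s_{j-1}$. Write $\|\cdot\|_2$ for the root mean square norm, and put $\beta_j=\|s_j-s_{j-1}\|_2$. Orthogonality of martingale increments gives

$$\sum_j\beta_j^2\le1,\qquad\text{and hence}\qquad\sum_j\beta_j\le\sqrt k .$$

The edges coming from designated loops make up $1/9$ of each gadget. For a uniformly random such edge at level $j$, the difference between its slope and its parent's slope thus has root mean square at most $3\beta_j$.

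The vertex $x_l$ is reached from $x_{l-1}$ along $i_l-1$ loop edges, all at the tail of the arc $a_l$. Summing their increments and using Cauchy–Schwarz over the $b$ layers gives

$$\varphi(x_l)-\varphi(x_{l-1})=(i_l-1)b^{-l}s_{l-1}+\eta_l,\qquad\|\eta_l\|_2\le3b^{1-l}\beta_l . \tag{12}$$

*Step 2: some level is contracted.* Fix $j$. Resample the arc $a_j$ independently, keep $i_j$ and all other labels, and mark the resulting objects with primes. Then $x_k'$ also has law $\mu$.

The edges $(i,(v,w))$ and $(i,(w,w))$ share a head. So the difference of $\varphi$ at their tails is, up to sign, $b^{-j}$ times the difference of their slopes. Applying (11) within each layer gives

$$\|\varphi(x_j)-\varphi(x_j')\|_2\le\sqrt{10}\,b^{-j}(\beta_j+3\beta_j).$$

For $l>j$ we have $\|s_{l-1}-s'_{l-1}\|_2\le2(\beta_j+\dots+\beta_{l-1})$, because $s_{j-1}=s'_{j-1}$. Summing (12) and its primed version gives

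$$b^j\|\varphi(x_k)-\varphi(x_k')\|_2\le4\sqrt{10}\,\beta_j+6\sum_{l=j+1}^kb^{j+1-l}(\beta_j+\dots+\beta_l).$$

Since $\sum_{u\ge1}(u+1)b^{1-u}\le6$, the right sides sum over $j$ to at most $(4\sqrt{10}+36)\sqrt k\le50\sqrt k$. We may therefore fix a level $j$ with

$$\|\varphi(x_k)-\varphi(x_k')\|_2\le50\,b^{-j}/\sqrt k .$$

At least half the labels $(i,a)$ satisfy $R\le i-1\le3R$. For one such label $(i^*,a^*)$, the event $\mathcal A=\{(i_j,a_j)=(i^*,a^*)\}$ satisfies

$$\mathbb E\big[\|\varphi(x_k)-\varphi(x_k')\|^2\mid\mathcal A\big]\le5000\,b^{-2j}/k,\qquad\mathbb P(\mathcal A)=1/M_R . \tag{13}$$

*Step 3: the model.* Let $o$ be the tail of the gadget edge $(i^*,a^*)$. On every level-$j$ gadget, define

$$f=b^{-j}\big(R-\operatorname{dist}(\cdot,o)\big)_+,$$

where $\operatorname{dist}$ counts edges within the gadget. This vanishes at the source and the sink, so the definitions on different gadgets agree.

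At later levels, extend $f$ by linear interpolation across the layers of each new gadget. Then $f$ changes by at most $b^{-k}$ along each final edge, so it is 1-Lipschitz.

Condition on $\mathcal A$. Then $f(x_k)\ge(R-1)b^{-j}$. A gadget path from $o$ with fewer than $R$ edges avoids the source and the sink, so it projects to a walk in the expander. Such paths reach at most $9^{R-1}=n/9$ vertices in the layer of $o$.

The vertex $x_j'$ is uniform in that layer. With conditional probability at least $8/9$, we therefore have $f(x_j')=0$, and then

$$f(x_k)-f(x_k')\ge(R-2)b^{-j}\ge Rb^{-j}/3 . \tag{14}$$

*Step 4: conclusion.* Assume $M_R\le1/(8\varepsilon)$. Suppose $g$ is $D$-Lipschitz for $\|\varphi(\cdot)-\varphi(\cdot)\|$ and $\mu(f\ne g)\le\varepsilon$. Conditionally on $\mathcal A$:

- $f$ and $g$ differ at $x_k$ or at $x_k'$ with probability at most $2M_R\varepsilon\le1/4$;
- $\|\varphi(x_k)-\varphi(x'_k)\|>150\,b^{-j}/\sqrt k$ with probability at most $1/4$, by (13);
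- (14) fails with probability at most $1/9$.

Some outcome avoids all three events, and it gives $D\ge R\sqrt k/450$.

Finally, let $R$ be the largest integer with $M_R\le1/(8\varepsilon)$. Since $M_3=78732$ and $\varepsilon\le10^{-6}$, we have $R\ge3$ and $R\asymp\log M_R\asymp\log(1/\varepsilon)$.

Take $k=\lfloor\log(N/2)/\log M_R\rfloor$. Since $M_R\le N/8$, we have $k\ge1$ and $k\asymp(\log N)/R$. Then $|\mathcal X|\le N$ and $R\sqrt k\asymp\sqrt{\log N\log(1/\varepsilon)}$, with absolute implied constants. ∎

### B.4 Proof of Theorem 4

We may assume that $\mathcal X$ has at least two points. Choose finite sets $\mathcal X_n\subseteq\mathcal X$, each with at least two points, and Borel maps $\tau_n:\mathcal X\to\mathcal X_n$ with $d(x,\tau_nx)\le1/n$.

Apply Theorem 1 to $\mathcal X_n$, with all pairs judged, the image measure of $\mu$, and a partition obtained from the given cover. Pulling back by $\tau_n$ gives Euclidean pseudometrics $\rho_n\le d+2/n$ on $\mathcal X$. They satisfy

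$$|\rho_n(x,y)-\rho_n(x',y')|\le d(x,x')+d(y,y')+4/n .$$

By compactness and a diagonal argument, a subsequence converges uniformly to some $\rho\le d$. We pass to that subsequence.

For a fixed $x_0$, the kernel $\frac12(\rho(x,x_0)^2+\rho(y,x_0)^2-\rho(x,y)^2)$ is a limit of positive semidefinite kernels. Hence $\rho$ is induced by a map $\varphi$ into Hilbert space.

Given $f$, Theorem 1 provides functions $G_n$ on $\mathcal X$ with $\mathbb E_\mu e^{G_n^2}\le2$ and

$$\|f(x)-f(y)\|\le r+\tfrac2n+300\sqrt{\log q}\,\big(G_n(x)+G_n(y)\big)\big(\rho(x,y)+\|\rho_n-\rho\|_\infty\big).$$

The $G_n$ are bounded in $L^2(\mu)$. By weak compactness and Mazur's lemma, suitable convex combinations of their tails converge almost everywhere to a function $G$. Convexity and Fatou's lemma give $\mathbb E_\mu e^{G^2}\le2$. Taking the same combinations of the displayed inequality proves (2) for all $x,y$ in a set of full measure.

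Put $D=600\sqrt{\log q\log(2/\varepsilon)}$. As in Corollary 2, there is a set $S$ of mass at least $1-\varepsilon$ on which $\|f(x)-f(y)\|\le r+D\rho(x,y)$.

Take a maximal subset $S'\subseteq S$ whose pairwise $\rho$-distances are at least $r/D$. On $S'$, the model $f$ is $2D$-Lipschitz for $\rho$. Let $g$ be its Kirszbraun extension, composed with $\varphi$. Every $x\in S$ has some $x'\in S'$ with $\rho(x,x')<r/D$, so

$$\|f(x)-g(x)\|\le\|f(x)-f(x')\|+\|g(x')-g(x)\|\le2r+2r=4r .\qquad∎$$
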